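\documentclass[reqno,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sph}{sph}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title[The sphericity of random geometric graphs]{The sphericity of random geometric graphs on closed manifolds in the thermodynamic regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
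Lerario and Mulas showed that almost all components of a random geometric graph on a closed Riemannian $m$--manifold $M$, in the thermodynamic regime, are geometric graphs in $\R^m$. We study how far this extends to the whole graph, for $M$ connected and $m\geq2$. With high probability, every piece of a fixed small macroscopic diameter is a geometric graph in $\R^m$, and below the percolation threshold so is the whole graph. For every fixed mean degree, the graph is geometric in any $\R^N$ in which $M$ embeds smoothly, whatever the metric. For large fixed mean degree we prove a topological lower bound on $N$. The two bounds agree for surfaces, spheres and tori, and for $\R\mathrm{P}^m$ with $m$ a power of two, where exactly $2m$ dimensions are needed. On orientable surfaces the least dimension jumps from $2$ to $3$ at the percolation threshold.
\end{abstract}

\maketitle

\section{Introduction}

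\subsection{Random geometric graphs}
Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m\geq 2$ and volume one. Fix $\alpha>0$, take independent uniform points $p_1,\ldots,p_n\in M$, and put a closed ball of radius
\[ r=\alpha n^{-1/m} \]
around each of them. The intersection graph $\Gamma_n$ of these balls is the \emph{random $M$--geometric graph} in the thermodynamic regime.

Building on work of Auffinger, Lerario and Lundberg \cite{ALL}, Lerario and Mulas \cite[Theorem 4.2 and Corollary 4.4]{LM} proved that the empirical distribution of the components of $\Gamma_n$ has a limit, whose support is the set of connected $\R^m$--geometric graphs. Thus all but a vanishing fraction of the components could have come from flat space. Their proof couples $\Gamma_n$ with a Euclidean model inside a single ball of radius $Rn^{-1/m}$, with $R$ fixed \cite[Theorem 4.9]{LM}. It gives no information on rare components, or on the giant component which appears when $\alpha$ exceeds the percolation threshold $\alpha_c=\alpha_c(m)$.

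We ask how much of $\Gamma_n$ is Euclidean. A convenient measure is the \emph{sphericity} $\sph(\Gamma_n)$, discussed for deterministic graphs in \cite[Section 5]{LM}: the least $N$ for which $\Gamma_n$ is the intersection graph of equal balls in $\R^N$. The statements about $\Gamma_n$ below hold \emph{with high probability} (w.h.p.), that is, with probability tending to one as $n\to\infty$ with $M$, $g$ and $\alpha$ fixed. They are collected in Theorem \ref{thm:main}.

\subsection{Curvature is not an obstruction}
We first show that the radius $Rn^{-1/m}$ can be replaced by a constant, if one asks only for the graph to be Euclidean. For every $\alpha$ there is $\rho>0$, independent of $n$, such that all sets of vertices of diameter at most $\rho$ induce $\R^m$--geometric graphs. As a consequence there are no exceptional components in the subcritical phase:
\begin{equation}\label{eq:sub}
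\sph(\Gamma_n)=m\qquad\text{if }\alpha<\alpha_c.
\end{equation}
Together with the Nash--Kuiper theorem, the same argument gives
\begin{equation}\label{eq:upper}
\sph(\Gamma_n)\leq\emb(M)\leq 2m\qquad\text{for every }\alpha,
\end{equation}
where $\emb(M)$ is the least dimension of a Euclidean space in which $M$ embeds smoothly. This bound does not depend on the metric.

It is not enough to read the points in a chart. The expected number of pairs at distance $2r(1\pm\varepsilon)$ is of order $n\varepsilon$, so a fixed distortion puts linearly many adjacencies at risk. When $m\geq3$, even the relative error $n^{-2/m}$ that curvature causes along a single edge puts polynomially many at risk. Theorem \ref{thm:flex} shows that all of them can be preserved simultaneously.

\subsection{Topology is an obstruction}
Our lower bound shows where these improvements stop. Let $\Delta\subset M\times M$ be the diagonal, and let $\del(M)$ be the least $N$ for which there is a continuous map
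\[ \sigma:(M\times M)\setminus\Delta\to S^{N-1}\qquad\text{with}\qquad\sigma(y,x)=-\sigma(x,y). \]
This is the classical deleted product bound, and $m+1\leq\del(M)\leq\emb(M)$. We prove that there is $\alpha_0$, depending only on $m$, such that
\begin{equation}\label{eq:lower}
\sph(\Gamma_n)\geq\del(M)\qquad\text{if }\alpha\geq\alpha_0.
\end{equation}
The difficulty is that the balls do not cover $M$. They leave holes everywhere, and distant parts of the graph could pass through each other by way of these holes.

The bounds \eqref{eq:upper} and \eqref{eq:lower} often agree (Corollary \ref{cor:exact}). For example, for every metric on $\R\mathrm{P}^m$ with $m$ a power of two,
\[
\sph(\Gamma_n)=m\quad\text{if }\alpha<\alpha_c,\qquad\qquad\sph(\Gamma_n)=2m\quad\text{if }\alpha\geq\alpha_0.
\]
So passing from the typical components of \cite{LM} to the whole graph can double the dimension, and by \eqref{eq:upper} it cannot do more. On orientable surfaces we obtain a sharp threshold: the sphericity is $2$ for $\alpha<\alpha_c$ and $3$ for every $\alpha>\alpha_c$.

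\begin{rmk}[Limitations]
We do not determine the sphericity at $\alpha=\alpha_c$, nor for $\alpha_c<\alpha<\alpha_0$ unless $M$ is an orientable surface, nor for $\alpha\geq\alpha_0$ when $\del(M)<\emb(M)$. Our lower bounds apply a fortiori to the \v{C}ech complex of the balls. The upper bounds are proved only for its $1$--skeleton $\Gamma_n$.
\end{rmk}

\begin{rmk}[Related work on random geometric graphs]
The closest results that we know are those of \cite{ALL,LM}. Approximate recovery of the geometry from graphs of growing degree is studied in \cite{DDHM,HJM}. For bounded supercritical degree, Dubin, Gorski and Michelen \cite{DGM} show that the giant component, with its rescaled graph distance, is approximately isometric to $M$, and Gorski \cite{Gorski} studies the detection of the first homology of $M$. These works recover information about $M$ from the graph. We ask instead for an exact realization of all edges and non-edges in a different space.
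\end{rmk}

\begin{rmk}[Related work on sphericity, and borrowed ideas]
Sphericity was studied by Maehara \cite{Maehara}. Kang and M\"uller \cite{KM} showed that it is NP-hard to compute and that representations may require exponentially many bits, so general geometric graphs are very fragile. Non-embeddability is a known obstruction to representing nerves, going back to Wegner; see \cite{Tancer}. Lemma \ref{lem:cliques} is an elementary relative of \cite[Propositions 3.1 and 3.2]{AFV}, and Lemma \ref{lem:wu} is due to Wu \cite{Wu}. The decomposition into islands in Lemma \ref{lem:collapse} is a technique of G\'acs, in the form given by Durand, Romashchenko and Shen \cite{DRS}. Lemma \ref{lem:animals} follows the approach of \cite{CGGK} to greedy lattice animals.
\end{rmk}

\subsection*{Structure of the paper}
Section \ref{sec:det} contains the deterministic facts on geometric graphs and embeddings. In Section \ref{sec:random} we state the main theorem and derive its corollaries. We prove \eqref{eq:sub} and \eqref{eq:upper} in Section \ref{sec:upper}, and \eqref{eq:lower} in Section \ref{sec:lower}. Section \ref{sec:surfaces} treats surfaces.

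\section{Geometric graphs and embeddings}\label{sec:det}

\begin{definition}[Representations]
A \emph{representation} of a finite graph $\Gamma$ in $\R^N$ is a map $\varphi:V(\Gamma)\to\R^N$ such that distinct vertices $v,w$ are adjacent if and only if $|\varphi(v)-\varphi(w)|\leq1$. If one exists, $\Gamma$ is \emph{$\R^N$--geometric}. The least such $N$ is $\sph(\Gamma)$.
\end{definition}

Induced subgraphs and disjoint unions of $\R^N$--geometric graphs are $\R^N$--geometric.

\begin{lem}\label{lem:cliques}
Let $\varphi$ be a representation, and let $S,T$ be disjoint cliques with no edge between them. Then the convex hulls of $\varphi(S)$ and $\varphi(T)$ are disjoint.
\end{lem}

\begin{proof}
Otherwise there are independent random points $X\in\varphi(S)$ and $Y\in\varphi(T)$ with the same mean. If $X',Y'$ are independent copies of them, then
\[ 1<\mathbb{E}|X-Y|^2=\tfrac12\mathbb{E}|X-X'|^2+\tfrac12\mathbb{E}|Y-Y'|^2\leq1.\qedhere \]
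\end{proof}

All homology and cohomology groups have coefficients in $\Z_2$. The group $\Z_2$ acts on $M\times M$ by exchanging the factors. We let $u$ be the first Stiefel--Whitney class of the double cover
\[ (M\times M)\setminus\Delta\longrightarrow\bigl((M\times M)\setminus\Delta\bigr)/\Z_2, \]
and we write $w_j$ and $\bar w_j$ for the Stiefel--Whitney and dual Stiefel--Whitney classes of $M$. An embedding $F$ gives an equivariant map $(F(x)-F(y))/|F(x)-F(y)|$, so $\del(M)\leq\emb(M)$. By Whitney's theorem, $\emb(M)\leq2m$.

\begin{lem}[Wu]\label{lem:wu}
If $\bar w_j\neq0$, then $u^{m+j}\neq0$ and $\del(M)\geq m+j+1$. In particular, $u^m\neq0$ and $\del(M)\geq m+1$.
\end{lem}

\begin{proof}
Suppose that $u^{m+j}=0$. By the Gysin sequence of $\Delta$ in equivariant cohomology, $u^{m+j}=\Delta_!a$ in $H^*_{\Z_2}(M\times M)$ for some $a\in H^*_{\Z_2}(\Delta)=H^*(M)[u]$. Restricting to $\Delta$ gives $u^{m+j}=a\sum_iw_iu^{m-i}$. Hence $a=\sum_i\bar w_iu^{j-i}$, whose constant term is $\bar w_j$. Forgetting the action gives $\Delta_!\bar w_j=0$. Pushing forward along a projection $M\times M\to M$, we get $\bar w_j=0$. This proves the first claim. For the second, an equivariant map to $S^{N-1}$ exhibits $u$ as a pullback from $\R\mathrm{P}^{N-1}$, so that $u^N=0$.
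\end{proof}

A representation of $\Gamma_n$ will only give us a map from $M$ to $\R^N$ which may have double points. The next result says that small families of double points do not matter.

\begin{prop}[Removal of small double sets]\label{prop:double}
There is $\eta=\eta(M,g)>0$ with the following property. Let $f:M\to\R^N$ be continuous, and suppose that every connected subset of
\[ \{(x,y)\in M\times M: d_g(x,y)\geq\eta,\ f(x)=f(y)\} \]
has diameter less than $\eta$. Then $N\geq\del(M)$.
\end{prop}

\begin{proof}
Fix $\rho>0$ less than a third of the injectivity radius. For $t\in\{\rho,2\rho\}$ let
\[ P_t=\{(x,y):d_g(x,y)\geq t\},\qquad \bar P_t=P_t/\Z_2. \]
The complement of $P_t$ is a tubular neighbourhood of $\Delta$. So $P_t$ is a compact manifold with boundary and an equivariant deformation retract of $(M\times M)\setminus\Delta$. Its interior is connected because $m\geq2$. Choose $\eta\leq\rho$ so that every set of diameter less than $2\eta$ which meets $P_{2\rho}$ lies in a smooth ball in the interior of $P_\rho$, disjoint from its image under the involution.

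Let $\sigma(x,y)=f(x)-f(y)$ on $P_\rho$. The zero set of $\sigma$ has a closed neighbourhood whose components have diameter less than $2\eta$. Indeed, otherwise a Hausdorff limit of components of shrinking neighbourhoods would be a connected set of zeros of diameter at least $2\eta$.

View $\sigma$ as a section over $\bar P_\rho$ of the sum of $N$ copies of the line bundle with class $u$. Replace it by a smooth approximation which is transverse to zero, also along the boundary, and whose zeros lie in the above neighbourhood. Its zero set $\Sigma\subset\bar P_\rho$ is a compact manifold of dimension $k=2m-N$, empty if $k<0$. Call a component of $\Sigma$ \emph{inner} if it meets $\bar P_{2\rho}$. By the choice of $\eta$, each inner component is a closed manifold contained in a smooth ball in the interior of $\bar P_\rho$.

Suppose that $N=m$. Then $u^m$ is the mod $2$ Euler class of the bundle, and it is dual to $[\Sigma]\in H_m(\bar P_\rho,\partial\bar P_\rho)$. The inner components are null-homologous. The classes dual to the other components vanish on $\bar P_{2\rho}$. So $u^m=0$, contradicting Lemma \ref{lem:wu}. Composing $f$ with an inclusion $\R^N\subset\R^m$ also excludes $N<m$.

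Thus $N\geq m+1$, and $(k+1)+k<2m$. Let $\Sigma_1$ be an inner component. Shrinking its ball and sliding it along a path gives a smooth isotopy of $\Sigma_1$, in the interior of $\bar P_\rho$, which ends outside $\bar P_{2\rho}$. Its domain $\Sigma_1\times[0,1]$ has dimension $k+1$. By transversality, after a $C^1$--small perturbation fixed near time zero, the isotopy avoids $\Sigma\setminus\Sigma_1$. Extend it to an ambient isotopy supported away from $\Sigma\setminus\Sigma_1$ and from the boundary, lift this to $P_\rho$, and use it to transport $\sigma$. The new section has one inner component fewer, and its other components have not moved.

After finitely many steps $\sigma$ has no zeros on $P_{2\rho}$. Composing $\sigma/|\sigma|$ with the retraction onto $P_{2\rho}$ shows that $\del(M)\leq N$.
\end{proof}

\section{The sphericity of random geometric graphs}\label{sec:random}

\begin{definition}[Euclidean Poisson model]
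The \emph{Poisson graph with parameter $\alpha$} joins two points of a unit intensity Poisson process in $\R^m$ when they are at distance at most $2\alpha$. We let $\alpha_c\in(0,\infty)$ be the critical value for the existence of an infinite component.
\end{definition}

\begin{theorem}\label{thm:main}
For every $m\geq2$ there is $\alpha_0=\alpha_0(m)$ with the following property. Let $(M,g)$ be a smooth, closed, connected Riemannian $m$--manifold of volume one, and fix $\alpha>0$. Then there is $\rho=\rho(M,g,\alpha)>0$ such that, with high probability:
\begin{enumerate}
\item $m\leq\sph(\Gamma_n)\leq\emb(M)$;
\item every set of vertices of $g$--diameter at most $\rho$ induces an $\R^m$--geometric graph;
\item if $\alpha<\alpha_c$, then $\sph(\Gamma_n)=m$;
\item if $\alpha\geq\alpha_0$, then $\sph(\Gamma_n)\geq\del(M)\geq m+1$;
\item if $m=2$ and $\alpha>\alpha_c$, then $\sph(\Gamma_n)\geq3$.
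\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{sec:upper}--\ref{sec:surfaces}. We first list cases in which the bounds meet.

\begin{cor}\label{cor:exact}
Let $\alpha\geq\alpha_0$. Then $\sph(\Gamma_n)=\emb(M)$ w.h.p.\ in each of the following cases:
\begin{enumerate}
\item $M$ embeds smoothly in $\R^{m+1}$, where the value is $m+1$;
\item $M$ is a nonorientable surface, where the value is $4$;
\item $M=\R\mathrm{P}^m$ with $m$ a power of two, where the value is $2m$;
\item $\emb(M)>\lceil3(m+1)/2\rceil$.
\end{enumerate}
\end{cor}

\begin{proof}
We check that $\del(M)=\emb(M)$. The first three cases follow from Lemma \ref{lem:wu} and Whitney's theorem. In (2) we have $\bar w_1=w_1\neq0$. In (3), if $a$ generates $H^1$, then $\bar w=(1+a)^{-m-1}=(1+a)^{m-1}$, so $\bar w_{m-1}\neq0$. Case (4) follows from Haefliger's theorem \cite{Haefliger}: if $N\geq\del(M)$ and $2N\geq3(m+1)$, then $M$ embeds smoothly in $\R^N$.
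\end{proof}

Closed orientable surfaces embed in $\R^3$, so parts (1), (3) and (5) of Theorem \ref{thm:main} give the following.

\begin{cor}
If $M$ is an orientable surface, then w.h.p.\ $\sph(\Gamma_n)=2$ for $\alpha<\alpha_c$ and $\sph(\Gamma_n)=3$ for $\alpha>\alpha_c$.
\end{cor}

\begin{ex}
The torus $\R^m/\Z^m$ embeds smoothly in $\R^{m+1}$. Hence the usual random geometric graph in the unit cube with periodic boundary conditions is w.h.p.\ $\R^{m+1}$--geometric, for every $\alpha$. For $\alpha\geq\alpha_0$ it is w.h.p.\ not $\R^m$--geometric.
\end{ex}

We fix the following conventions for the proofs. Put
\[ h=2\alpha n^{-1/m},\qquad d=d_g/h,\qquad\lambda=nh^m=(2\alpha)^m. \]
Unless $g$ is mentioned, distances, volumes and the open balls $B(x,R)$ refer to $d$. Thus $p_i$ and $p_j$ are adjacent when $d(p_i,p_j)\leq1$, and the sample has intensity $\lambda$. On a ball of radius $R=n^{o(1)}$, normal coordinates distort distances and volumes by a factor $1+O(R^2h^2)$. So for large $n$ the Euclidean volume and packing estimates hold at these scales, with constants depending only on $m$. We write $C,c$ for positive constants depending only on $m$, while $O(\cdot)$ and $o(\cdot)$ may depend on all the fixed data.

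We also fix a maximal set $Z\subset M$ of points at mutual distance at least $1/4$, which we call the \emph{net}. Every point of $M$ is at distance less than $1/4$ from $Z$, and $|Z|=O(n)$.

\begin{rmk}[Comparison with the Poisson model]\label{rmk:poisson}
Given $\varepsilon>0$, cover $M$ by finitely many convex normal charts which distort $g$--distances and $g$--volumes by a factor at most $1+\varepsilon$. The sample can be coupled so that w.h.p.\ it lies between Poisson processes of $g$--intensities $n(1+\varepsilon)^{\pm1}$. In each chart, after rescaling, $\Gamma_n$ then lies between the restrictions to the chart of two Poisson graphs with parameters $\alpha(1+\varepsilon)^{\pm(1+2/m)}$.

We use two standard facts about the Poisson graph \cite[Chapter 10]{Penrose}. Below $\alpha_c$, the probability that a path joins a given unit ball to a point at distance $s$ is exponentially small in $s$. Above $\alpha_c$ and for $m=2$, the probability that no path crosses a $2s\times s$ rectangle lengthwise is exponentially small in $s$.
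\end{rmk}

\section{Upper bounds}\label{sec:upper}

We call a smooth map $F$ \emph{$\delta$--isometric} if $(1-\delta)|v|_g\leq|dF(v)|\leq(1+\delta)|v|_g$ for all tangent vectors $v$.

\begin{theorem}[Flexibility]\label{thm:flex}
There is $\delta=\delta(m,\alpha)>0$ with the following property. Let $\Lambda\subset M$ be a fixed compact set, and suppose that a neighbourhood of $\Lambda$ has a $\delta$--isometric embedding $F$ in $\R^N$. Then w.h.p.\ the vertices of $\Gamma_n$ in $\Lambda$ induce an $\R^N$--geometric graph.
\end{theorem}

We prove this in Section \ref{sec:flexproof}. It implies the first three parts of the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (1)--(3)]
The Nash--Kuiper theorem \cite{Nash,Kuiper} implies that a closed Riemannian $m$--manifold which embeds smoothly in $\R^N$, $N\geq m+1$, has a $C^1$ isometric embedding in $\R^N$. Any smooth map which is sufficiently $C^1$--close to it is a $\delta$--isometric embedding. Theorem \ref{thm:flex} with $\Lambda=M$ gives $\sph(\Gamma_n)\leq\emb(M)$.

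The grid graph on $\{1,\ldots,k\}^m$ is connected and $\R^m$--geometric, so w.h.p.\ it is a component of $\Gamma_n$ by \cite[Corollary 4.4]{LM}. A representation of it places at least $k^m/2$ points at mutual distance greater than one in a ball of radius $mk$. For large fixed $k$ this is impossible in $\R^{m-1}$. This proves (1).

For (2), cover $M$ by the interiors of finitely many closed $g$--balls near which normal coordinates are $\delta$--isometric. Apply Theorem \ref{thm:flex} to each ball, and take $\rho$ less than a Lebesgue number of the cover.

If $\alpha<\alpha_c$, Remark \ref{rmk:poisson} and a union bound show that w.h.p.\ all components of $\Gamma_n$ have $g$--diameter $O(h\log n)$. By (2) they are all $\R^m$--geometric, and so is their disjoint union. This proves (3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:flex}}\label{sec:flexproof}
We first move the points so that all distances avoid the threshold by a margin larger than the local effect of curvature. We then modify $F$ so that it is almost exactly isometric near every pair whose margin is below a constant.

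\subsubsection{Creating a margin}
Put $t=n^{-1/(m+1)}/\log n$. We shall use that
\begin{equation}\label{eq:t}
nt^{m+1}\to0\qquad\text{and}\qquad n^{o(1)}h^2=o(t^2).
\end{equation}

\begin{lem}\label{lem:margin}
With high probability there are $q_1,\ldots,q_n\in M$ with $d(p_i,q_i)\leq t/4$ such that, for all $i\neq j$,
\[
d(q_i,q_j)\leq1-ct^2\ \text{ if $p_i,p_j$ are adjacent},\qquad d(q_i,q_j)\geq1+ct^2\ \text{ otherwise}.
\]
\end{lem}

\begin{proof}
Let $T$ be the graph on the sample which joins $p_i$ and $p_j$ when $|d(p_i,p_j)-1|\leq t$. The expected number of subtrees of $T$ with $m+1$ edges is $O(nt^{m+1})$. So w.h.p.\ every component of $T$ has at most $m+1$ vertices.

Consider a rooted subtree of $T$ with $s$ edges, $1\leq s\leq m$. In normal coordinates at the root, let $E$ be the $m\times s$ matrix of its edge vectors. Each column lies in the shell $\{v:||v|-1|\leq2t\}$, of volume $O(t)$. If the least singular value of $E$ is less than $t$, then some column is within $\sqrt s\,t$ of the span of the others. Given the other columns, this confines it to a part of the shell of volume $O(t\cdot t^{m-s+1})$. The expected number of such subtrees is therefore
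\[ O(n\,t^s\,t^{m-s+1})=O(nt^{m+1}), \]
and w.h.p.\ there are none.

Now take a component of $T$ with $s+1\geq2$ vertices. Choose a rooted spanning tree, with matrix $E$, and let $x_0=0,x_1,\ldots,x_s$ be the coordinates of the vertices. Then $x_i=Ev_i$, where $v_0=0$ and $v_1,\ldots,v_s$ is a basis of $\R^s$ with entries in $\{0,\pm1\}$. Let $\kappa>0$ be a small constant. By polarization there is a symmetric matrix $S$, with $\|S\|\leq C\kappa t^2$, such that
\[ (v_i-v_j)^{\top}S(v_i-v_j)=\pm\kappa t^2\qquad(i\neq j), \]
where the sign is negative exactly for the pairs adjacent in $\Gamma_n$. Put $D=\frac12E(E^\top E)^{-1}S$. The bound on the singular values gives $\|D\|\leq C\kappa t$, and
\[ (E+D)^\top(E+D)=E^\top E+S+D^\top D,\qquad\|D^\top D\|\leq C\kappa^2t^2. \]
Move $x_i$ to $(E+D)v_i$. If $\kappa=\kappa(m)$ is small, each point moves by at most $t/4$, and each squared coordinate distance changes in the prescribed direction by at least $\kappa t^2/2$. Coordinate distances differ from $d$ by $O(h^2)=o(t^2)$. So the conclusion holds within this component.

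Do this for every component, leaving the isolated vertices of $T$ fixed. Pairs from different components had margin greater than $t$, and they keep a margin of at least $t/2$.
\end{proof}

\subsubsection{Collapsing the fragile pairs}

\begin{lem}\label{lem:collapse}
There are $\tau=\tau(m,\alpha)\in(0,1/2)$ and a deterministic $\ell=n^{o(1)}$ such that w.h.p.\ there is a $4$--Lipschitz map $\pi:M\to M$ with the following properties:
\begin{enumerate}
\item $d(\pi(x),x)\leq\ell$ for all $x$;
\item $\pi$ is constant on $B(p_i,1)\cup B(p_j,1)$ whenever $|d(p_i,p_j)-1|\leq\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Call the pairs in (2) \emph{fragile}, and let $X_0$ be the set of sample points which belong to one. Define
\[ a_0=100,\qquad b_j=2^{j+3}a_j,\qquad a_{j+1}=32b_j,\qquad J=\lceil\log_2(2\log n)\rceil,\qquad\ell=b_J. \]
Since $\log b_j\leq C(j+1)^2$, we have $\ell=n^{o(1)}$. An \emph{island of rank $j$} is a nonempty set $I\subset X_j$ with $\diam I\leq a_j$ and $d(I,X_j\setminus I)>b_j$. Let $X_{j+1}$ be obtained from $X_j$ by removing all islands of rank $j$. Distinct islands of rank $j$ are disjoint, and hence more than $b_j$ apart.

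We claim that $X_J=\emptyset$ w.h.p., if $\tau$ is small. If $x\in X_{j+1}$, the points of $X_j$ within $a_j/2$ of $x$ do not form an island. So there is $x'\in X_j$ with
\[ a_j/2<d(x,x')\leq2b_j. \]
Declare $x$ and $x'$ to be the children, at level $j$, of $x$ at level $j+1$. A point of $X_J$ thus gives a binary tree with $2^J$ leaves in $X_0$. The leaves below a node at level $j$ are within $\sum_{i<j}2b_i\leq a_j/8$ of it. It follows that any two leaves are at least $a_0/4=25$ apart.

Replace each node by its nearest net point, with a fixed rule for ties. The number of possible trees of net points is at most
\[ |Z|\prod_{j<J}(Cb_j^m)^{2^{J-1-j}}\leq|Z|\,C^{2^J}, \]
because $\sum_j2^{-j}\log b_j$ converges. For a given such tree to occur, each leaf must be within $1/4$ of a member of a fragile pair. These pairs are disjoint, as the leaves are far apart. By a first moment bound this has probability at most $(C\lambda^2\tau)^{2^J}$. For small $\tau$ we obtain
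\[ \mathbb{P}\{X_J\neq\emptyset\}\leq|Z|e^{-2^J}=O(1/n), \]
which proves the claim.

Suppose that $X_J=\emptyset$, and choose a point $o_I$ in each island $I$. For the islands of rank $j$ the balls $B(o_I,b_j/2)$ are disjoint. Let $\pi_j$ be the identity outside these balls. Inside each of them, in normal coordinates, let $\pi_j(v)=\chi(|v|)v/|v|$, where $\chi$ vanishes on $[0,2a_j]$, is affine on $[2a_j,b_j/2]$ and fixes $b_j/2$. Then $\pi_j$ moves points by at most $2a_j$, and its Lipschitz constant is at most
\[ (1-2^{-j-1})^{-1}\bigl(1+O(\ell^2h^2)\bigr). \]
Put $\pi=\pi_{J-1}\circ\cdots\circ\pi_0$. Since $\prod_{k\geq1}(1-2^{-k})^{-1}<3.5$, this map is $4$--Lipschitz for large $n$, and it satisfies (1).

Let $I$ be an island of rank $j$. For $i<j$ it is more than $b_i$ away from every island of rank $i$, so $\pi_i$ fixes all points within distance one of $I$. These points are then sent to $o_I$ by $\pi_j$. Finally, the two members of a fragile pair lie in the same island, since they are less than $b_0$ apart. This proves (2).
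\end{proof}

\subsubsection{Construction of the representation}

\begin{proof}[Proof of Theorem \ref{thm:flex}]
Take $\tau$, $\ell$, $\pi$ and $q_1,\ldots,q_n$ from the two lemmas, and let $\delta=\tau/48$. In this proof, derivatives and exponential maps refer to $g$. Let
\[ Q_z=dF_z(dF_z^*dF_z)^{-1/2}:T_zM\to\R^N. \]
This is a linear isometry depending smoothly on $z$, and $\|Q_z-dF_z\|\leq\delta$. For nearby points $z,x$ in the domain of $F$, put
\[ \Psi(z,x)=F(z)+Q_z\exp_z^{-1}(x)-F(x). \]
On the diagonal, $\Psi=0$ and $\partial_x\Psi=-\partial_z\Psi=Q_z-dF_z$.

Write $\Lambda_\varepsilon$ for the closed $\varepsilon$--neighbourhood of $\Lambda$ in the metric $g$. By compactness there are $\varepsilon,\gamma>0$, independent of $n$, such that:
\begin{itemize}
\item both partial derivatives of $\Psi$ have norm at most $2\delta$ if $x\in\Lambda_{2\varepsilon}$ and $d_g(z,x)\leq\varepsilon$;
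\item $\bigl||F(x)-F(y)|-d_g(x,y)\bigr|\leq2\delta\,d_g(x,y)$ if $x,y\in\Lambda_\varepsilon$ and $d_g(x,y)\leq\varepsilon$;
\item $|F(x)-F(y)|\geq\gamma$ if $x,y\in\Lambda_\varepsilon$ and $d_g(x,y)\geq\varepsilon$.
\end{itemize}
For large $n$ we have $\ell h\leq\varepsilon$, and we can define on $\Lambda_{2\varepsilon}$
\[ \Phi(x)=F(x)+\Psi(\pi(x),x)=F(\pi(x))+Q_{\pi(x)}\exp_{\pi(x)}^{-1}(x). \]
Along curves in $\Lambda_{2\varepsilon}$ the correction $\Phi-F$ is $10\delta$--Lipschitz, because $\pi$ is $4$--Lipschitz. Therefore
\begin{equation}\label{eq:bilip}
\bigl||\Phi(x)-\Phi(y)|-d_g(x,y)\bigr|\leq\frac{\tau}{4}\,d_g(x,y)\qquad\text{if }x,y\in\Lambda_\varepsilon,\ d_g(x,y)\leq\varepsilon.
\end{equation}
We claim that $\varphi(p_i)=\Phi(q_i)/h$, for $p_i\in\Lambda$, is a representation. There are three kinds of pairs.

If $d_g(q_i,q_j)>\varepsilon$, the pair is not an edge. Since $|\Phi-F|=O(\ell h)$, we have $|\varphi(p_i)-\varphi(p_j)|\geq\gamma/(2h)>1$.

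If $d_g(q_i,q_j)\leq\varepsilon$ and the pair is not fragile, then $d(q_i,q_j)$ is at most $1-\tau/2$ for an edge and at least $1+\tau/2$ for a non-edge. The claim follows from \eqref{eq:bilip}, since
\[ (1+\tau/4)(1-\tau/2)<1<(1-\tau/4)(1+\tau/2). \]

If the pair is fragile, then $\pi(q_i)=\pi(q_j)=z$ for some $z$. As $Q_z$ is an isometry,
\[ |\varphi(p_i)-\varphi(p_j)|=h^{-1}\bigl|\exp_z^{-1}(q_i)-\exp_z^{-1}(q_j)\bigr|=d(q_i,q_j)+O(\ell^2h^2). \]
By \eqref{eq:t} the error is smaller than the margin $ct^2$ of Lemma \ref{lem:margin}.
\end{proof}

\section{The topological lower bound}\label{sec:lower}

\begin{theorem}\label{thm:map}
There is $\alpha_0=\alpha_0(m)$ such that, for $\alpha\geq\alpha_0$, the following holds w.h.p. If $\Gamma_n$ has a representation in $\R^N$ with $N\leq2m$, then there is a continuous map $f:M\to\R^N$ for which every connected subset of
\[ D_f=\{(x,y)\in M\times M:d(x,y)\geq2,\ f(x)=f(y)\} \]
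has diameter at most $C(\log n)^{2m+3}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (4)]
Since $\del(M)\leq2m$, it suffices to consider representations with $N\leq2m$. As $h(\log n)^{2m+3}\to0$, Proposition \ref{prop:double} applies to $f$ for large $n$, and it gives $N\geq\del(M)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:map}}
Along a connected family of double points, one of the two points must always be in a hole. We show that the holes are too sparse for this to go on for long, whatever the representation.

\subsubsection{Empty clusters}
Join two net points if they are at distance at most $1/2$. This makes $Z$ a graph with degrees at most $C$, so a given point lies in at most $C^s$ connected sets of size $s$. Call $z\in Z$ \emph{empty} if $B(z,1/8)$ contains no sample point. These balls are disjoint, so $k$ given net points are all empty with probability at most $\theta^k$, where $\theta=e^{-c\lambda}$.

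Let $W$ be the union of the closed balls of radius $1/4$ around the empty net points. A \emph{cluster} is a component $K$ of $W$. Its \emph{centres} are the empty net points in $K$. They form a connected subset of $Z$, and we write $|K|$ for their number. Put $L=\lceil(\log n)^{2m+3}\rceil$ and, for $A\subset Z$,
\[ \omega(A)=\sum_{K\text{ with a centre in }A}|K|^{2m}. \]

\begin{lem}\label{lem:animals}
Let $\varepsilon>0$. If $\alpha$ is large enough in terms of $m$ and $\varepsilon$, then w.h.p.\ $|K|\leq\log n$ for all clusters, and
\[ \omega(A)\leq\varepsilon(|A|+L)\qquad\text{for all connected }A\subset Z. \]
\end{lem}

\begin{proof}
The first assertion fails with probability at most $|Z|(C\theta)^{\log n}$, which tends to zero for large $\alpha$.

Let $\varepsilon'>0$ be small. For $1\leq s\leq\log n$ put $k=k_s=\lceil\varepsilon'2^{-s}L+\log n\rceil$. Suppose that a walk in $Z$ with at most $L$ vertices visits centres $z_1,\ldots,z_k$ of $k$ distinct clusters of size at least $s$, in this order. Then $k\leq L$. The numbers of steps $l_1,\ldots,l_{k-1}$ between these visits are positive and have sum at most $L$, so they can be chosen in at most $\binom{L}{k-1}\leq(eL/k)^k$ ways. Given them, the number of choices for $(z_1,\ldots,z_k)$ is at most
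\[ |Z|\prod_iCl_i^m\leq|Z|(CL/k)^{mk}, \]
by the inequality of arithmetic and geometric means. The points $z_i$ lie in disjoint connected sets of $s$ empty net points each. For given $z_i$ this has probability at most $(C\theta)^{sk}$. Hence such a walk exists with probability at most
\[ |Z|\Bigl[(C2^s/\varepsilon')^{m+1}(C\theta)^s\Bigr]^k\leq|Z|e^{-3k}\leq|Z|n^{-3}, \]
provided that $\theta$ is small in terms of $m$ and $\varepsilon'$.

So w.h.p.\ there is no such walk for any $s$. The vertex set $A'$ of any walk with at most $L$ vertices then satisfies
\[ \omega(A')\leq\sum_{s\leq\log n}s^{2m}k_s\leq C\varepsilon'L+o(L)\leq\varepsilon L/2, \]
for a suitable $\varepsilon'$. A connected set $A$ is covered by a walk with at most $2|A|$ vertices, and so by at most $2|A|/L+1$ walks with at most $L$ vertices. The lemma follows.
\end{proof}

\subsubsection{Filling the holes}
From now on we assume the conclusion of Lemma \ref{lem:animals}, with $\varepsilon=\varepsilon(m)\leq1$ to be chosen. The rest of the argument is deterministic.

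A cluster $K$ lies in the ball $B_K$ of radius $|K|$ around one of its centres, and $M\setminus B_K$ is connected. Let $\Omega_K$ be the component of $M\setminus K$ containing $M\setminus B_K$, and put $H_K=M\setminus\Omega_K$. This set is compact and connected, with
\[ K\subset H_K\subset B_K,\qquad\partial H_K\subset\partial K. \]
Moreover, $\partial H_K$ is connected. To see this, collapse $M\setminus B_K$ to a point to obtain $S^m$. For $m\geq2$, each component of the complement of a compact connected subset of $S^m$ has connected boundary \cite[Chapter II]{Wilder}.

Two sets $H_K$ and $H_{K'}$ are nested or disjoint. Indeed, if $K'\subset H_K$, then $\Omega_K$ is connected, avoids $K'$ and meets $\Omega_{K'}$, so $H_{K'}\subset H_K$. The case $K\subset H_{K'}$ is symmetric. Otherwise $K'\subset\Omega_K$ and $K\subset\Omega_{K'}$. Then $H_K$ is connected, avoids $K'$ and meets $\Omega_{K'}$, so $H_K\subset\Omega_{K'}$. We call the maximal sets $H_K$ \emph{holes}. They are pairwise disjoint.

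Let $\varphi$ be a representation of $\Gamma_n$ in $\R^N$, with $N\leq2m$. If $x$ is not in the interior of a hole, then it is not in the interior of $W$. So a nearest net point is not empty, and $x$ is within $3/8$ of the sample. For these $x$ we define
\[ f(x)=\frac{\sum_i\bigl(\frac12-d(x,p_i)\bigr)_+\,\varphi(p_i)}{\sum_i\bigl(\frac12-d(x,p_i)\bigr)_+}. \]
By Tietze's theorem we extend $f$ continuously over each hole $H$, with values in the convex hull of $f(\partial H)$.

\begin{lem}\label{lem:f}
For every hole $H_K$ we have $\diam f(H_K)\leq C|K|$. If $(x,y)\in D_f$, then at least one of $x$ and $y$ lies in a hole.
\end{lem}

\begin{proof}
Let $V$ be the set of sample points $p$ such that $B(p,1/2)$ meets $\partial H_K$. These balls cover the connected set $\partial H_K$, so $V$ induces a connected subgraph of $\Gamma_n$. On a shortest path in this subgraph, the vertices in even positions are at mutual distance greater than one. They all lie within $3/4$ of the centres of $K$, so the path has at most $C|K|$ vertices. Thus $\diam\varphi(V)\leq C|K|$, and $f(H_K)$ lies in the convex hull of $\varphi(V)$.

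If $d(x,y)\geq2$, the sample points in $B(x,1/2)$ and in $B(y,1/2)$ form disjoint cliques with no edge between them. If neither point is in a hole, Lemma \ref{lem:cliques} gives $f(x)\neq f(y)$.
\end{proof}

\subsubsection{Bounding the double set}

\begin{proof}[Proof of Theorem \ref{thm:map}]
Let $T\subset D_f$ be connected and nonempty, with projections $X_1,X_2\subset M$. Let $A_i$ be the set of net points whose closed ball of radius $1/4$ meets $X_i$. Since $X_i$ is connected, so is $A_i$.

Let $\mathcal H$ be the set of holes which meet $X_1\cup X_2$. A hole $H_K$ which meets $X_i$ either contains $X_i$, or has a boundary point in $X_i$. The first case occurs for at most one hole for each $i$. In the second case $K$ has a centre in $A_i$. By Lemma \ref{lem:animals},
\begin{equation}\label{eq:holes}
\sum_{H_K\in\mathcal H}|K|^{2m}\leq\varepsilon(|A_1|+|A_2|+2L)+2(\log n)^{2m}.
\end{equation}

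We now charge each $z\in A_1$ to a hole in $\mathcal H$. Choose $(x_z,y_z)\in T$ with $d(x_z,z)\leq1/4$. If $x_z$ lies in a hole $H_K$, charge $z$ to that hole. Since $H_K\subset B_K$, it receives at most $C|K|^m$ charges of this kind.

Otherwise $y_z$ lies in a hole $H_K$ by Lemma \ref{lem:f}, and we charge $z$ to that hole. Choose a sample point $p_z\in B(x_z,1/2)$. By the definition of $f$, we have $|\varphi(p_z)-f(x_z)|\leq1$. Also $f(x_z)=f(y_z)\in f(H_K)$. So the points $\varphi(p_z)$, for all $z$ charged to $H_K$ in this way, lie in one ball of radius $C|K|$ in $\R^N$. Among these $z$ we can select a fraction at least $c$ at mutual distance at least $3$. The corresponding vertices $p_z$ are distinct and pairwise non-adjacent, so their images are more than one apart. By comparing volumes in $\R^N$, the hole receives at most $C|K|^{2m}$ charges of this kind.

The same argument applies to $A_2$. Hence, for some $C_1=C_1(m)\geq1$,
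\[ |A_1|+|A_2|\leq C_1\sum_{H_K\in\mathcal H}|K|^{2m}. \]
Choose $\varepsilon=1/(2C_1)$; this determines $\alpha_0(m)$ through Lemma \ref{lem:animals}. Then \eqref{eq:holes} gives $|A_1|+|A_2|\leq CL$. As $A_1$ and $A_2$ are connected, $\diam T\leq CL$.
\end{proof}

\section{Surfaces}\label{sec:surfaces}

For $m=2$ we can exclude planar representations as soon as there is percolation. We use the Hanani--Tutte theorem \cite{Tutte} in the following form: under any piecewise linear map $K_{3,3}\to\R^2$, some two edges with no common endpoint have intersecting images.

\begin{proof}[Proof of Theorem \ref{thm:main}, part (5)]
Let $s=(\log n)^2$, and let $Y\subset M$ be a maximal set of points at mutual distance at least $s/2$. With high probability, for every $y\in Y$ there is a closed walk $\gamma_y$ in $\Gamma_n$ which, drawn with geodesic edges, winds around $y$ in the annulus
\[ \{x:s<d(x,y)<1.1s\}. \]
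Indeed, such a walk is obtained by gluing a bounded number of crossings of rectangles of size proportional to $s$. So the claim follows from Remark \ref{rmk:poisson} and a union bound.

Let $y,y'\in Y$ be distinct with $d(y,y')\leq s$. The curve $\gamma_{y'}$ meets the geodesic ray from $y'$ through $y$ inside $B(y,s)$, and it meets the opposite ray outside $B(y,1.1s)$. Therefore it crosses $\gamma_y$. Two intersecting edges have endpoints at distance at most one, so the vertices of the two walks induce a connected subgraph of $\Gamma_n$.

For a curve $e$ in $M$, let $X(e)$ be the set of vertices of the walks $\gamma_y$ with $d(y,e)\leq s/2$. By the above, $X(e)$ induces a connected subgraph, and it lies within $2s$ of $e$. Let $X$ be the set of vertices of all the walks $\gamma_y$.

Suppose that $\varphi$ is a representation of $\Gamma_n$ in $\R^2$. Let $a\in\gamma_y$ and $b\in\gamma_{y'}$ be vertices at which the first coordinate of $\varphi|_X$ is largest and smallest, respectively. We claim that
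\begin{equation}\label{eq:close}
d(y,y')\leq C_0s
\end{equation}
for a large absolute constant $C_0$.

Suppose not. Remove an edge $vv'$ from $K_{3,3}$, and fix a plane drawing of the remaining graph with $v'$ on the outer face. Place a copy of it, scaled by a large constant times $s$, in normal coordinates with $v$ at $y$. Move $v'$ to $y'$ by prolonging its two edges along a common curve, which leaves through the outer face and then stays outside a disc containing the copy. If the scale and then $C_0$ are large enough, edges with no common endpoint are at distance at least $10s$. In particular, the edges containing neither $v$ nor $v'$ are at least $10s$ from $y$ and $y'$.

For each vertex of this drawing choose a point of $Y$ within $s/2$, taking $y$ for $v$ and $y'$ for $v'$, and choose a base vertex on the corresponding walk. Replace each edge $e$ by a path in $X(e)$ between the base vertices, and map this path to $\R^2$ by $\varphi$, linearly on edges.

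It remains to draw $vv'$. Follow the image of $\gamma_y$ from its base vertex to $\varphi(a)$. Leave $\varphi(a)$ to the right, go around the convex hull of $\varphi(X)$, and reach $\varphi(b)$ from the left. Then follow the image of $\gamma_{y'}$ to its base vertex. The middle arc meets the convex hull only at its endpoints. By Lemma \ref{lem:cliques}, applied to edges of $\Gamma_n$, edges of $K_{3,3}$ with no common endpoint now have disjoint images. This contradiction proves \eqref{eq:close}.

Let $e$ be a shortest geodesic from $y$ to $y'$. Then $a$ and $b$ are joined by a path in $X(e)$, which lies in a ball of radius $O(s)$. A shortest such path has $O(s^2)$ vertices, since those in even positions are at mutual distance greater than one. So the first coordinate of $\varphi$ varies by $O(s^2)$ on $X$, and the same holds for the second coordinate. By comparing areas, every independent set of $\Gamma_n$ contained in $X$ has $O(s^4)$ vertices.

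On the other hand, $Y$ has a subset of size at least $cn/(\lambda s^2)$ whose points are at mutual distance at least $3s$. Taking one vertex from each of the corresponding walks gives an independent set of that size in $X$. For large $n$ this is a contradiction, so $\sph(\Gamma_n)\geq3$.
\end{proof}

\end{document}
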